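\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Why Does One Proof Suffice for Both Stepsize Regimes\\ of Low-Precision Stochastic Gradient Descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-precision arithmetic can shrink the gradients used by stochastic gradient descent (SGD) and add noise to them. For smooth, strongly convex objectives, Yun (2025) proved two convergence bounds in this model: linear convergence to an error floor with a fixed stepsize, and an $O(1/k)$ rate with diminishing stepsizes. The proof uses two descent lemmas and then a separate argument for each regime. We obtain both bounds, with the same hypotheses and constants, from one four-line estimate for the optimality gap minus a multiple of the current stepsize. Geometric decay of the resulting bound is the first theorem, and preservation of its sign is the second. The proof starts from the assumptions and invokes no convergence result or lemma on sequences.
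\end{abstract}

\section{Introduction}
Large neural networks are commonly trained with gradients held in short floating-point formats, which save memory and time~\cite{mixed}. Rounding changes these gradients, and small entries may vanish altogether. Yun~\cite{yun} models the rounded gradient as $\tilde g=qg+\varepsilon$, with a shrinkage factor $q\in(0,1]$ and noise $\varepsilon$. The main results of that paper bound the expected optimality gap of SGD for a fixed stepsize and for the schedule $\alpha_k=\beta/(\gamma+k)$. Their proofs follow Bottou, Curtis and Nocedal~\cite{bcn}. A recursion for the gap is derived first. It is then solved by subtracting a fixed point in one regime, and by an induction on the proposed bound in the other.

\paragraph{Our contribution.}
We show that the second argument, which is the longer one, can be dropped. We apply the descent estimate directly to
\[
\Phi_k=F(w_k)-F_*-K\alpha_k ,
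\]
where $F(w_k)-F_*$ is the optimality gap and $K$ is a constant. Gradient noise raises $\Phi_k$ by at most a multiple of $\alpha_k^2$ in expectation. Lowering the stepsize raises it by $K(\alpha_k-\alpha_{k+1})$, which is also at most a multiple of $\alpha_k^2$. The proof rests on this observation:

\begin{center}
\textit{Lowering the stepsize acts as extra gradient noise,\\ so the fixed-stepsize proof also covers diminishing stepsizes.}
\end{center}

Each theorem then follows by choosing $K$. What we contribute is this shorter derivation. The bounds are those of~\cite{yun,bcn}, and comparing the error with a multiple of the stepsize is an old idea, as the next section explains.

\section{Related Works}
\label{related}
The two lemmas and two theorems of~\cite{yun} are the quantized forms of Lemmas~4.2 and~4.4 and Theorems~4.6 and~4.7 of~\cite{bcn}. An induction of the same kind, with a constant given by a maximum of two terms, appears in Nemirovski et al.~\cite{njls}. Combining smoothness with a lower bound on the gradient norm goes back to Polyak~\cite{polyak}; see Karimi, Nutini and Schmidt~\cite{kns} for its use with SGD. We use that combination unchanged. Recent accounts still divide the proof according to the schedule, both for biased gradients~\cite[Appendix~C]{mm} and for bounded variance with one particular decreasing schedule~\cite[Appendix~C]{retro}.

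\paragraph{Bounds Proportional to the Stepsize.}
A second route passes through general results on scalar recursions, beginning with Chung~\cite{chung}. Benveniste, M\'etivier and Priouret~\cite{bmp} bound the mean square error of stochastic approximation by a multiple of the stepsize. Jentzen et al.~\cite{jknw} obtain bounds of this kind from a Gronwall-type inequality.

The closest work is the generalized Chung's lemma of Jiang, Li, Milzarek and Qiu~\cite[Theorem~2.1]{jlmq}, which covers constant and decreasing stepsizes. Its proof subtracts a multiple of a convex rate function from the error and shows that the difference contracts. The scalar content of our Lemma~\ref{lem} is their contraction with a rate function linear in the stepsize and a constant multiplier. We claim no new result on recursions. Our point is that this case needs no separate lemma: it costs one extra term in the descent estimate, and it already yields the exact constants of both theorems.

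\section{Problem Setup}
\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, and $k$ ranges over $1,2,\dots$. We write $\E_k$ for expectation conditional on all sampling and quantization before step $k$, and $\E$ for total expectation. Empty products and zeroth powers equal $1$.

\paragraph{Problem Setup.}
To minimize $F:\R^d\to\R$, low-precision SGD starts at a given point $w_1$ and uses deterministic stepsizes $\alpha_k>0$:
\[
w_{k+1}=w_k-\alpha_k\tilde g_k,\qquad \tilde g_k=q_k\,g(w_k,\xi_k)+\varepsilon_k .
\]
Here $g(w_k,\xi_k)$ is the stochastic gradient for the sample $\xi_k$, the shrinkage factor $q_k$ lies in $[q_{\min},q_{\max}]\subset(0,1]$, and $\varepsilon_k$ is the quantization noise. The analysis uses $\tilde g_k$ only through the moment bounds in Assumption~\ref{a2}.

\section{Theoretical Analysis}
We state the assumptions of~\cite{yun}, then our lemma, then the two theorems of~\cite{yun}. Complete proofs are in the Appendix.

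\begin{assumption}[Smoothness]
\label{a1}
$F$ is continuously differentiable, and $\|\nabla F(w+v)-\nabla F(w)\|\le L\|v\|$ for all $w,v\in\R^d$.
\end{assumption}

\begin{assumption}[Moments of the quantized gradient]
\label{a2}
For some $\mu_G\ge\mu>0$ and all $k$,
\begin{align*}
\nabla F(w_k)^\top\E_k[\tilde g_k]&\ge q_{\min}\mu\,\|\nabla F(w_k)\|^2,\\
\|\E_k[\tilde g_k]\|&\le q_{\max}\mu_G\,\|\nabla F(w_k)\|,\\
\E_k[\|\tilde g_k\|^2]-\|\E_k[\tilde g_k]\|^2&\le\tilde M+\tilde M_V\|\nabla F(w_k)\|^2 .
\end{align*}
The constants $\tilde M=q_{\max}^2M+M_\varepsilon$ and $\tilde M_V=q_{\max}^2M_V+M_{\varepsilon,V}$ each consist of a nonnegative sampling part and a nonnegative quantization part.
\end{assumption}

\begin{assumption}[Strong convexity]
\label{a3}
For some $c>0$ and all $w,v\in\R^d$,
\[
F(w+v)\ge F(w)+\nabla F(w)^\top v+\tfrac12c\|v\|^2 .
\]
\end{assumption}

Being continuous and coercive, $F$ attains its minimum $F_*$ at some point $w_*$. The further requirement in~\cite{yun} that $F$ be bounded below around the iterates therefore holds automatically. As in that paper, set
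\[
\mu_q:=q_{\min}\mu,\qquad \tilde M_G:=\tilde M_V+q_{\max}^2\mu_G^2\ \ge\ \mu_q^2 .
\]

\begin{lemma}
\label{lem}
Let Assumptions~\ref{a1}--\ref{a3} hold. Suppose that $\theta,K\ge0$ and that, for all $k$,
\begin{equation}
\label{cond}
\text{\rm(i)}\ \ \alpha_k\le\frac{\mu_q}{L\tilde M_G},\qquad
\text{\rm(ii)}\ \ \alpha_k-\alpha_{k+1}\le\theta\alpha_k^2,\qquad
\text{\rm(iii)}\ \ \tfrac12L\tilde M+\theta K\le c\mu_qK .
\end{equation}
Then $\Phi_k:=F(w_k)-F_*-K\alpha_k$ satisfies
\begin{equation}
\label{main}
\E[\Phi_k]\le\Phi_1\prod_{j=1}^{k-1}(1-\alpha_jc\mu_q)\qquad\text{for all }k,
\end{equation}
and each factor $1-\alpha_jc\mu_q$ lies in $[0,1)$.
\end{lemma}

\begin{theorem}[Fixed Stepsize; Yun~\cite{yun}]
\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\alpha_k\equiv\bar\alpha$ with $0<\bar\alpha\le\mu_q/(L\tilde M_G)$. For every $k$,
\begin{equation}
\label{fixed}
\E[F(w_k)-F_*]\le\frac{\bar\alpha L\tilde M}{2c\mu_q}
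+(1-\bar\alpha c\mu_q)^{k-1}\left(F(w_1)-F_*-\frac{\bar\alpha L\tilde M}{2c\mu_q}\right),
\end{equation}
and the right-hand side tends to $\bar\alpha L\tilde M/(2c\,q_{\min}\mu)$ as $k\to\infty$.
\end{theorem}

\begin{theorem}[Diminishing Stepsizes; Yun~\cite{yun}]
\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\alpha_k=\beta/(\gamma+k)$ with $\beta>1/(c\mu_q)$, $\gamma>0$ and $\alpha_1\le\mu_q/(L\tilde M_G)$. For every $k$,
\begin{equation}
\label{dimin}
\E[F(w_k)-F_*]\le\frac{\nu_q}{\gamma+k},\qquad
\nu_q:=\max\left\{\frac{\beta^2L\tilde M}{2(\beta c\mu_q-1)},\ (\gamma+1)\bigl(F(w_1)-F_*\bigr)\right\}.
\end{equation}
\end{theorem}

\begin{remark}[Origin of the Constants]
Condition {\rm(iii)} asks the descent $c\mu_qK$ to pay for the gradient noise $\frac12L\tilde M$ and for the stepsize decay $\theta K$. In Theorem~\ref{t2} we have $\theta=1/\beta$, and the hypothesis $\beta>1/(c\mu_q)$ makes {\rm(iii)} hold for large $K$. With $K=\nu_q/\beta$, the two entries of the maximum are exactly condition {\rm(iii)} and the condition $\Phi_1\le0$.
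\end{remark}

\paragraph{Comparison with full precision.}
Taking $q_{\min}=q_{\max}=1$ and $M_\varepsilon=M_{\varepsilon,V}=0$ gives Theorems~4.6 and~4.7 of~\cite{bcn}, so the same proof covers them. At a fixed stepsize admissible in both settings, quantization changes the contraction factor from $1-\bar\alpha c\mu$ to $1-\bar\alpha c\,q_{\min}\mu$. For $M>0$ it multiplies the limiting bound by $\tilde M/(q_{\min}M)$. Both statements compare upper bounds.

\paragraph{Comparison with earlier proofs.}
All the proofs discussed here rest on the same consequences of smoothness and strong convexity. They differ in what they add to the descent estimate.
\begin{itemize}
\item The proof in~\cite{yun,bcn} solves the recursion twice. For Theorem~\ref{t2} it inserts the proposed bound, regroups the resulting rational function of $\gamma+k$, identifies a nonpositive remainder, and compares what is left with the next bound. Here that induction is replaced by the inequality $\alpha_{k+1}\le\alpha_k$. We iterate only one contraction, which Theorem~\ref{t1} needs in any case.
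\item The route of~\cite{jlmq} writes the coefficients of the recursion as functions of an auxiliary sequence, checks convexity of their ratio, and verifies a derivative condition against a sequence of multipliers. Its $1/k$ case~\cite[Lemma~2.4(b)]{jlmq} then estimates a product by an exponential and an integral. These steps give more general schedules and faster decay of the initial error, neither of which the two theorems assert. We use none of them. In particular, once $\Phi_1\le0$, only the sign of the product in~\eqref{main} matters.
\end{itemize}

\section{Conclusion}
The fixed-stepsize and diminishing-stepsize bounds for low-precision SGD are two instances of inequality~\eqref{main}. Subtracting $K\alpha_k$ from the optimality gap before taking the descent step turns the decay of the stepsize into an addition $\theta K$ to the noise coefficient. One estimate then proves both theorems with their original constants.

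\begin{thebibliography}{99}
\bibitem{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{bcn} L.~Bottou, F.~E. Curtis, and J.~Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review}, 60(2):223--311, 2018.
\bibitem{chung} K.~L. Chung. On a stochastic approximation method. \emph{Annals of Mathematical Statistics}, 25(3):463--483, 1954.
\bibitem{jknw} A.~Jentzen, B.~Kuckuck, A.~Neufeld, and P.~von Wurstemberger. Strong error analysis for stochastic gradient descent optimization algorithms. arXiv:1801.09324, 2018.
\bibitem{jlmq} L.~Jiang, X.~Li, A.~Milzarek, and J.~Qiu. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.
\bibitem{kns} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. In \emph{ECML PKDD}, pages 795--811, 2016.
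\bibitem{retro} H.~Karimi, J.~Nutini, and M.~Schmidt. The Polyak--\L{}ojasiewicz paper: A 10-year retrospective. arXiv:2611.17745, 2026.
\bibitem{mm} I.~McPherson and M.~Maggioni. Computing Fr\'echet means on unknown submanifolds of Riemannian manifolds. arXiv:2610.22592, 2026.
\bibitem{mixed} P.~Micikevicius et al. Mixed precision training. In \emph{ICLR}, 2018.
\bibitem{njls} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.
\bibitem{polyak} B.~T. Polyak. Gradient methods for minimizing functionals. \emph{Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki}, 3(4):643--653, 1963.
\bibitem{yun} V.-D. Yun. Why does stochastic gradient descent slow down in low-precision training? arXiv:2508.07142, 2025.
\end{thebibliography}

\newpage
\appendix
\begin{center}
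{\LARGE\textbf{Appendix}}
\end{center}

We first verify the two standard inequalities that~\cite{yun} lists with its assumptions. By Assumption~\ref{a1},
\begin{equation}
\label{smooth}
F(w+v)-F(w)-\nabla F(w)^\top v=\int_0^1\bigl(\nabla F(w+tv)-\nabla F(w)\bigr)^\top v\,dt\le\tfrac12L\|v\|^2 .
\end{equation}
Comparing this with Assumption~\ref{a3} shows that $c\le L$. Taking $v=w_*-w$ in Assumption~\ref{a3} and completing the square gives
\begin{equation}
\label{pl}
F(w)-F_*\le-\nabla F(w)^\top v-\tfrac12c\|v\|^2\le\frac{\|\nabla F(w)\|^2}{2c}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem}]
The last two bounds of Assumption~\ref{a2} give $\E_k[\|\tilde g_k\|^2]\le\tilde M+\tilde M_G\|\nabla F(w_k)\|^2$. Hence
\begin{align*}
\E_k[\Phi_{k+1}]-\Phi_k
&\le-\alpha_k\nabla F(w_k)^\top\E_k[\tilde g_k]+\tfrac12L\alpha_k^2\,\E_k[\|\tilde g_k\|^2]+K(\alpha_k-\alpha_{k+1})\\
&\le-\alpha_k\bigl(\mu_q-\tfrac12\alpha_kL\tilde M_G\bigr)\|\nabla F(w_k)\|^2
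+\underbrace{\bigl(\tfrac12L\tilde M+\theta K\bigr)}_{\text{noise and decay}}\alpha_k^2\\
&\le-\tfrac12\alpha_k\mu_q\|\nabla F(w_k)\|^2+c\mu_qK\alpha_k^2\\
&\le-\alpha_kc\mu_q\,\Phi_k .
\end{align*}
The first line is~\eqref{smooth} with $v=-\alpha_k\tilde g_k$. The second uses the moment bounds and (ii), the third uses (i) and (iii), and the fourth uses~\eqref{pl}. Moreover, by (i),
\[
0<\alpha_kc\mu_q\le\frac cL\cdot\frac{\mu_q^2}{\tilde M_G}\le1 .
\]
Taking expectations gives $\E[\Phi_{k+1}]\le(1-\alpha_kc\mu_q)\,\E[\Phi_k]$. Since $\Phi_1$ is deterministic and $\Phi_k\ge-K\alpha_k$, these expectations are successively finite. The factors are nonnegative, so iterating yields~\eqref{main}, whatever the sign of $\Phi_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Take $\theta=0$ and $K=L\tilde M/(2c\mu_q)$. Then~\eqref{cond} holds, and~\eqref{main} is~\eqref{fixed}. The limit follows from $0\le1-\bar\alpha c\mu_q<1$.
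\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Take $\theta=1/\beta$ and $K=\nu_q/\beta$, so that $K\alpha_k=\nu_q/(\gamma+k)$. The stepsizes decrease and $\alpha_k-\alpha_{k+1}=\theta\alpha_k\alpha_{k+1}$, so (i) and (ii) hold. The first entry of $\nu_q$ gives $(c\mu_q-\theta)K=(\beta c\mu_q-1)\nu_q/\beta^2\ge\frac12L\tilde M$, which is (iii). The second entry gives $\Phi_1\le0$. By~\eqref{main}, $\E[\Phi_k]\le0$, which is~\eqref{dimin}.
\end{proof}

\end{document}
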